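# Negative Correlation Extreme Learning Machine with arbitrary diversity: a sharp weak-learning threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Negative Correlation Extreme Learning Machine (NCELM) trains an ensemble by repeatedly refitting each base learner with a penalty, of weight $\lambda$, on its correlation with the ensemble output. It has been claimed that this iteration can be made to converge for any $\lambda$. The contraction argument behind the claim is not valid, and for large $\lambda$ it was not known whether the trained ensemble is unique or can be computed efficiently.

This paper shows that the answer depends on the accuracy of the base learners, and finds the exact threshold. Suppose that each base learner, trained alone, has at most half the regularized loss of the zero predictor. For balanced classes this is the loss of random guessing. Then, for every $\lambda$, NCELM has a unique equilibrium, a damped iteration converges to it geometrically from any initial point, and it can be computed in polynomial time. If $1/2$ is replaced by any larger constant, uniqueness fails and computing an equilibrium is PPAD-complete.

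## 1 Introduction

An Extreme Learning Machine (ELM) [8] is a neural network with one hidden layer, whose input weights are drawn at random and whose output weights are fitted by ridge regression. Independent draws give different models at low cost, so ELMs are natural base learners for an ensemble.

Negative Correlation Learning (NCL) [9] adds an explicit diversity term to the loss of each member of an ensemble. The admissible weights of the classical NCL term were studied in [3]. With fixed hidden layers that term leads to a linear system, for which a closed form [15] and a convergence analysis of block iterations [18] are available.

NCELM [12] penalizes instead the squared inner product between the outputs of a base learner and of the ensemble. Its training equations are nonlinear, and they are solved by iteration. Perales-González [11] argued that the iteration is a contraction when the diversity parameter $\lambda$ is below an implicit bound. He further argued that the bound relaxes during training, so that any $\lambda$ can be reached. The proof uses the inequality $\|A^{-1}\|\le 1/\|A\|$, which holds in the opposite direction. In fact the fixed point can be repelling (Section 5.1).

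Contraction is also the standard tool for other retraining schemes, and it requires weak feedback [13]. Just beyond the contractive range, finding a stable point of a general retraining scheme is PPAD-complete [1], that is, as hard as finding a Nash equilibrium. For NCELM, weak feedback forces $\lambda$ to tend to zero as the training set grows.

In this paper, no bound is placed on $\lambda$. It is shown that NCELM is well posed and efficiently trainable as soon as the base learners have relative loss at most $1/2$, and that both properties are lost above $1/2$. The condition resembles the weak-learning hypothesis of boosting [17], and it can be checked after the first training step. It does not require the base learners to be similar to each other.

Section 2 presents the model. Section 3 proves convergence up to the threshold, and Section 4 proves non-uniqueness and hardness above it. Section 5 discusses damping and random hidden layers, and Section 6 concludes.

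## 2 The NCELM model and its equilibria

### 2.1 Base learners and their relative loss

Consider $N$ training patterns with $K$ features. NCELM trains one output per class, independently of the other classes. One class is therefore fixed, and its indicator vector is denoted by $Y\in\{0,1\}^N$, $Y\ne0$. A prime denotes transposition, $\|\cdot\|$ is the Euclidean or spectral norm, and $\operatorname{avg}_s$ stands for $\frac1S\sum_{s=1}^S$.

Base learner $s=1,\dots,S$ has a hidden layer output matrix $H_s\in\mathbb R^{N\times D}$. Trained alone with regularization parameter $C>0$, it outputs $P_sY$, where

$$P_s=H_s\left(\frac IC+H_s'H_s\right)^{-1}H_s',\qquad 0\preceq P_s\prec I .$$

Its *relative loss* is its optimal objective value divided by the value at $\beta=0$:

$$\ell_s=\frac{\min_\beta\left(\|\beta\|^2+C\|H_s\beta-Y\|^2\right)}{C\|Y\|^2}=1-\frac{Y'P_sY}{\|Y\|^2},\qquad \ell=\max_s\ell_s. \tag{1}$$

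These numbers do not depend on the diversity parameter.

### 2.2 The ensemble iteration

Let $\lambda>0$. Given an ensemble output $F\in\mathbb R^N$, base learner $s$ minimizes

$$\|\beta\|^2+C\|H_s\beta-Y\|^2+\lambda\langle H_s\beta,F\rangle^2 .$$

The minimizer is

$$\beta_s(F)=\left(\frac IC+H_s'H_s+\frac\lambda C H_s'FF'H_s\right)^{-1}H_s'Y .$$

For weights $B=(B_1,\dots,B_S)$, write $F_B=\operatorname{avg}_sH_sB_s$. Put $\beta(F)=(\beta_1(F),\dots,\beta_S(F))$. The iteration with step $\eta\in(0,1]$ is

$$B_{(r+1)}=(1-\eta)B_{(r)}+\eta\,\beta(F_{(r)}),\qquad F_{(r)}=F_{B_{(r)}} . \tag{2}$$

The choice $\eta=1$ is the algorithm of [11, 12]. Smaller steps are the classical averaging of Mann [10], which has the same fixed points and essentially the same cost per iteration.

An *equilibrium* is a solution of $B=\beta(F_B)$: every base learner is optimal against the output of the ensemble. The map $B\mapsto F_B$ is a bijection from the equilibria to the fixed points of

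$$\Phi(F)=\operatorname{avg}_sH_s\beta_s(F).$$

An *$\varepsilon$-equilibrium* is a vector $F$ with $\|F-\Phi(F)\|\le\varepsilon$. In statements about computation, $H_s$, $C$, $\lambda$ and $\varepsilon$ are rational and given in binary.

### 2.3 Reformulation in the output space

Rescale by

$$x=\sqrt{\lambda/C}\,F,\qquad y=\sqrt{\lambda/C}\,Y,\qquad \Lambda=\|y\|^2=\frac{\lambda\|Y\|^2}{C}.$$

By the Sherman–Morrison formula, $\Phi$ becomes

$$T(x)=\operatorname{avg}_sT_{P_s}(x),\qquad T_P(x)=Py-\frac{y'Px}{1+x'Px}\,Px . \tag{3}$$

The outputs of (2) satisfy $x_{(r+1)}=(1-\eta)x_{(r)}+\eta T(x_{(r)})$.

## 3 Convergence for every diversity parameter

### 3.1 The convergence theorem

**Theorem 1.** *Suppose that $\ell\le1/2$. Then the following statements hold for every $\lambda>0$.*

*(a) There is exactly one equilibrium $B_*$, and it depends analytically on $\lambda$.*

*(b) Its output $F_*$ satisfies*
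$$\langle F-\Phi(F),F-F_*\rangle\ge\tfrac12\|F-F_*\|^2\qquad\text{for all }F\in\mathbb R^N .$$

*(c) If $0<\eta\le 1/(5+2\Lambda^{1/3})$, then from every initial point iteration (2) satisfies*
$$\|F_{(r)}-F_*\|\le(1-\eta/3)^r\,\|F_{(0)}-F_*\|,\qquad \|B_{(r)}-B_*\|=O\big((1-\eta/3)^r\big).$$

*(d) An $\varepsilon$-equilibrium can be computed in time polynomial in the length of the input.*

Part (b) is a strong form of the Minty condition for variational inequalities (see [2]). It compares an arbitrary point with the equilibrium, whereas a contraction estimate must compare two arbitrary points.

Lemma 1 makes this comparison for one base learner. Its error term can be large for an individual learner. Lemmas 2 and 3 show that the equilibrium equation bounds the average error by a constant.

### 3.2 The update of one base learner as a projection

Let $0\preceq P\preceq I$, and let $x_*\in\mathbb R^N$ be any reference point. Define

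$$b=y'Py,\quad d=y'Px_*,\quad R=\sqrt{1+x_*'Px_*},\quad t=\frac d{R^2},\quad w=b-\frac{d^2}{R^2}. \tag{4}$$

**Lemma 1.** *The number $w$ is nonnegative. For every $x=x_*+v$ there is $q\in[0,\|v\|]$ such that*

$$\langle T_P(x)-T_P(x_*),v\rangle\le-tq^2+\frac{\sqrt w}{R}\,q\,\|v\|,\qquad \|T_P(x)-T_P(x_*)\|^2\le\left(t^2+\frac w{R^2}\right)q^2 . \tag{5}$$

*Moreover, $\|T_P(x)\|\le\|y\|$, and $T_P$ is $\|y\|$-Lipschitz.*

*Proof.* In $\mathbb R^{N+1}$, put

$$\tilde x=(P^{1/2}x,1),\qquad \tilde x_*=(P^{1/2}x_*,1),\qquad \tilde y=(P^{1/2}y,0),\qquad \tilde v=\tilde x-\tilde x_* .$$

Let $\Pi$ and $\Pi_*$ be the orthogonal projections onto the lines spanned by $\tilde x$ and $\tilde x_*$. The $N\times(N+1)$ matrix $A=[P^{1/2}\ \ 0]$ satisfies $\|A\|\le1$ and $A'v=\tilde v$. Equation (3) says that

$$T_P(x)=A(I-\Pi)\tilde y ,$$

so $\|T_P(x)\|\le\|y\|$.

By (4), $\tilde y=t\tilde x_*+\tilde n$ with $\tilde n\perp\tilde x_*$ and $\|\tilde n\|^2=w$. Hence

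$$T_P(x)-T_P(x_*)=A(\Pi_*-\Pi)\tilde y=A\big(t(I-\Pi)\tilde x_*-\Pi\tilde n\big).$$

Let $\varphi$ be the angle between the two lines, and put $q=R\sin\varphi=\|(I-\Pi)\tilde x_*\|$. Since $(I-\Pi)\tilde x_*=-(I-\Pi)\tilde v$, it follows that $q\le\|v\|$ and $\langle(I-\Pi)\tilde x_*,\tilde v\rangle=-q^2$. Since $\tilde n\perp\tilde x_*$, also

$$\|\Pi\tilde n\|\le\sqrt w\sin\varphi=\sqrt w\,q/R .$$

This gives the first inequality in (5). The second follows because $(I-\Pi)\tilde x_*$ and $\Pi\tilde n$ are orthogonal. Finally, $t^2+w/R^2=b/R^2\le\|y\|^2$ and $x_*$ is arbitrary, which gives the Lipschitz bound. ∎

In particular, $T$ maps the ball of radius $\|y\|$ into itself. By Brouwer's theorem, it has a fixed point.

### 3.3 Estimates at an equilibrium

Now let $x_*$ be any fixed point of $T$. Write $b_s,d_s,R_s,t_s,w_s$ for the quantities (4) with $P=P_s$, and put

$$\rho=\|x_*\|,\qquad X=\langle y,x_*\rangle .$$

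By (1), $b_s=(1-\ell_s)\Lambda$. By (3), $\langle T_{P_s}(x_*),x_*\rangle=t_s$ and $\langle T_{P_s}(x_*),y\rangle=w_s$. Averaging gives

$$\operatorname{avg}_st_s=\rho^2,\qquad \operatorname{avg}_sw_s=X . \tag{6}$$

The Cauchy–Schwarz inequality $d_s^2\le b_s(R_s^2-1)$ gives

$$w_s\ge\frac{b_s}{R_s^2},\qquad t_s^2\le w_s\,\frac{R_s^2-1}{R_s^2}. \tag{7}$$

**Lemma 2.** *Without any assumption on $\ell$,*
$$\rho^2\le\Lambda^{1/3},\qquad X^2\ge(1-\operatorname{avg}_s\ell_s)\,\Lambda\rho^2 .$$

*Proof.* It may be assumed that $\rho>0$. Note that $R_s^2\le1+\rho^2$. By (6) and the second inequality in (7),

$$\rho^4\le\operatorname{avg}_st_s^2\le\frac{X\rho^2}{1+\rho^2}.$$

Thus $\rho^2(1+\rho^2)\le X\le\rho\sqrt\Lambda$, and so $\rho^3\le\sqrt\Lambda$.

The first inequality in (7) gives $X\ge\operatorname{avg}_sb_s/(1+\rho^2)$. Multiplying the two lower bounds on $X$ proves the second claim. ∎

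The next lemma is the only place where the threshold $1/2$ is used.

**Lemma 3.** *If $\ell\le1/2$, then $d_s>0$ for every $s$, and*
$$\operatorname{avg}_s\frac{w_s}{d_s}\le\frac1{1-\ell}\le2 .$$

*Proof.* All $b_s$ are positive. By (6) and (7), so are all $w_s$ and $X$. The numbers $\nu_s=w_s/(SX)$ form a probability vector. Decompose

$$x_*=\frac X\Lambda(y+\pi),\qquad P_sy=\frac{b_s}\Lambda(y+\pi_s),\qquad \pi,\pi_s\perp y,$$

and put $\gamma=\|\pi\|/\|y\|$ and $\gamma_0=\max_s\|\pi_s\|/\|y\|$.

Because $P_s\prec I$, one has $\|P_sy\|^2<b_s$. This reads

$$\frac{\|\pi_s\|^2}\Lambda<\frac\Lambda{b_s}-1=\frac{\ell_s}{1-\ell_s}\le1 .$$

Hence $\gamma_0<1$. With $u_s=1+\langle\pi,\pi_s\rangle/\Lambda$, the decompositions give

$$d_s=\frac{Xb_s}\Lambda\,u_s,\qquad |u_s-1|\le\gamma_0\gamma,\qquad \rho^2=\frac{X^2}\Lambda(1+\gamma^2).$$

By the first inequality in (7),

$$t_s=\frac X\Lambda\,u_s\,\frac{b_s}{R_s^2}\le\frac X\Lambda\max(u_s,0)\,w_s .$$

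Averaging, using (6), and dividing by $X^2/\Lambda$ yields

$$1+\gamma^2\le\sum_s\nu_s\max(u_s,0)\le1+\gamma_0\gamma . \tag{8}$$

Therefore $\gamma\le\gamma_0<1$. It follows that every $u_s$, and hence every $d_s$, is positive.

The inequality $(u_s-1)^2\le\gamma^2$ can now be written as $1/u_s\le(2-u_s)/(1-\gamma^2)$. By (8),

$$\sum_s\frac{\nu_s}{u_s}\le\frac{2-(1+\gamma^2)}{1-\gamma^2}=1 .$$

Consequently

$$\operatorname{avg}_s\frac{w_s}{d_s}=\sum_s\frac{\nu_s}{(1-\ell_s)u_s}\le\frac1{1-\ell}. \qquad∎$$

### 3.4 Proof of Theorem 1

Let $x_*$ be any fixed point, let $x=x_*+v$, and put $\Gamma=T(x)-x_*$. Set $\theta_s=w_s/d_s$, so that $w_s/R_s^2=t_s\theta_s$. By Lemma 3, $t_s>0$ and $\operatorname{avg}_s\theta_s\le2$.

Take $q_s$ from Lemma 1, and put $Z=(\operatorname{avg}_st_sq_s^2)^{1/2}$. Equations (5) and (6) and the Cauchy–Schwarz inequality give

$$\langle\Gamma,v\rangle\le-Z^2+\sqrt2\,Z\|v\|,\qquad \|\Gamma\|\le\operatorname{avg}_s\sqrt{t_s+\theta_s}\,\sqrt{t_s}\,q_s\le\sqrt{\rho^2+2}\;Z . \tag{9}$$

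*Part (b).* The first bound in (9) is at most $\frac12\|v\|^2$. Hence

$$\langle x-T(x),v\rangle=\|v\|^2-\langle\Gamma,v\rangle\ge\tfrac12\|v\|^2 .$$

Undoing the scaling gives (b).

*Part (a).* Applying (b) to a second fixed point shows that it equals $F_*$. Expanding (b) at $F_*$ shows that the Jacobian of $F-\Phi(F)$ has positive definite symmetric part there, so it is invertible. The map $\Phi$ is analytic in $(F,\lambda)$. The implicit function theorem then shows that $F_*$ and $B_*=\beta(F_*)$ are analytic in $\lambda$.

*Part (c).* Put $h=\eta/(1-\eta)$. The assumption on $\eta$ and Lemma 2 give $h(\rho^2+2)\le1/2$. By (9),

$$\|v+h\Gamma\|^2\le\|v\|^2+h\left(-\tfrac32Z^2+2\sqrt2\,Z\|v\|\right)\le\left(1+\tfrac43h\right)\|v\|^2 .$$

One iteration replaces $v$ by $(1-\eta)(v+h\Gamma)$, and

$$(1-\eta)^2\left(1+\tfrac43h\right)=(1-\eta)\left(1+\tfrac\eta3\right)\le\left(1-\tfrac\eta3\right)^2 .$$

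This proves the bound for the outputs. For the weights,

$$B_{(r+1)}-B_*=(1-\eta)(B_{(r)}-B_*)+\eta\big(\beta(F_{(r)})-\beta(F_*)\big).$$

The last term is $O((1-\eta/3)^r)$, because $\beta$ is smooth and the outputs are bounded. Since $1-\eta<1-\eta/3$, summing the recursion gives the claim.

*Part (d).* The use of the ellipsoid method under a Minty condition follows [2]. Here the strong form (b) allows a direct argument. The central-cut ellipsoid method [7, Theorem 3.2.1] has the following property. Suppose that a closed convex set lies in a given ball, and that every point queried by the method is separated from it. Then the method encloses the set in an ellipsoid of any prescribed volume, in time polynomial in the dimension and in the binary lengths of the radius and the volume.

Assume $\varepsilon\le1$, and put $g=F-\Phi(F)$ and $L=1+\sqrt\Lambda$. By Lemma 1, $\|g\|\le L\|F-F_*\|$. Then (b) gives $\langle g,F-F_*\rangle\ge\|g\|^2/(2L^2)$. So whenever $\|g\|>\varepsilon$, the vector $g$ separates $F$ from the ball with centre $F_*$ and radius $\varepsilon/(2L^2)$.

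This ball lies within distance $\|Y\|+1$ of the origin, and $g$ can be evaluated exactly in polynomial time. If the prescribed volume is smaller than that of the ball, the method must query a point with $\|g\|\le\varepsilon$. ∎

## 4 Sharpness of the condition

### 4.1 The hardness theorem

**Theorem 2.** *Fix a rational number $\delta\in(0,1/3]$.*

*(a) Some instance with $\ell\le1/2+\delta$ has at least three equilibria.*

*(b) Computing an $\varepsilon$-equilibrium of an instance with $\ell\le1/2+\delta$ is PPAD-complete. This remains true when $D=2$, $C=1$, exactly half the entries of $Y$ equal one, and $\lambda$ and $1/\varepsilon$ are bounded by a polynomial in $N$.*

The construction splits the target into two orthogonal halves. Almost all base learners fit the first half, and they hold one coordinate of the ensemble output near a large known value. The remaining learners fit the second half. A slight tilt towards the first half lets each of them see the ensemble output with any prescribed shift. These shifted learners are used as the components of a circuit.

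The notation introduced below is local to this section.

### 4.2 Reformulation of a circuit as an ensemble

Put $\sigma=1-\delta$, and let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$. A *unit* consists of a shift $c\in\mathbb R^2$ and a matrix $U=[u_1\ u_2]$, where $u_1-\sigma e_0$ and $u_2$ are orthogonal to $e_0$ and have norm at most $\delta$. Thus

$$U'e_0=(\sigma,0)',\qquad \|U\|^2\le\sigma^2+2\delta^2\le1-\delta .$$

The *response* of the unit at $x\in\mathbb R^{n+1}$ is

$$G(x)=U(I+\xi\xi')^{-1}U'e_0=\sigma\,\frac{(1+\xi_2^2)u_1-\xi_1\xi_2u_2}{1+\xi_1^2+\xi_2^2},\qquad \xi=U'x+c . \tag{10}$$

By Lemma 1 with $P=I$, the response has norm at most $1$ and is $1$-Lipschitz as a function of $\xi$.

A *circuit* is a sum $\Psi=\sum_kW_kG_k$ of responses, with weights $W_k\ge0$. It has *size at most* $Q$, where $Q\ge1$, if the number of units, the total weight $W=\sum_kW_k$ and all the norms $\|c_k\|$ are at most $Q$.

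Suppose that all weights are multiples of $1/\omega$, where $\omega$ is a positive integer. Take an integer $\kappa\ge4Q^2/\delta^2$, and put $\tau=1/\kappa$. Add one more basis vector $e_\star$, and define a map $T$ of the form (3) on $\mathbb R^{n+2}$ by the following data:

- $S=\omega\kappa^3$ and $y=\kappa^3(e_\star+e_0)$;
- for each $k$, there are $\omega W_k$ learners with $P_s=\hat U_s\hat U_s'$, where $\hat U_s=U_k+\tau e_\star c_k'$;
- all other learners have $P_s=\hat U_s\hat U_s'$, where $\hat U_s=[\sigma e_\star\ \ 0]$.

**Lemma 4.** *This ensemble satisfies $\|P_s\|\le1-\delta/2$ and $\ell\le1/2+\delta-\delta^2/4$. Let $\hat x=x+\kappa ae_\star$, with $x\in\mathbb R^{n+1}$ and $a\in\mathbb R$. If $\|\hat x-T(\hat x)\|\le\epsilon\le1$, then*
$$\|x-\Psi(x)\|\le\epsilon+4Q^2\tau .$$

*Proof.* Every learner satisfies $\|\hat U_s\|^2\le1-\delta+\tau^2Q^2\le1-\delta/2$. Also,

$$1-\ell_s=\tfrac12\|\hat U_s'(e_\star+e_0)\|^2\ge\tfrac12\sigma^2-\tau Q\ge\tfrac12-\delta+\tfrac14\delta^2 .$$

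Put $\xi^{(k)}=U_k'x+ac_k$ and

$$v_k=\big(I+\xi^{(k)}\xi^{(k)\prime}\big)^{-1}(U_k'e_0+\tau c_k),\qquad g(a)=\frac{(1-W\tau^3)\sigma^2}{\tau^2+\sigma^2a^2}.$$

After its $e_\star$ component is divided by $\kappa$, the equation $\hat x=T(\hat x)$ reads

$$a=g(a)+\tau^2\sum_kW_kc_k'v_k,\qquad x=\sum_kW_kU_kv_k . \tag{11}$$

By hypothesis, these equations hold with errors at most $\tau$ and $\epsilon$, respectively. Since $\|v_k\|\le2$ and $\tau Q^2\le1/36$, the first gives $|a-g(a)|\le2\tau$.

This excludes $a\le0$, because $g>0$ everywhere and $g>1$ on $[-2\tau,0]$. For $a>0$ the function $a-g(a)$ has derivative at least $1$, and

$$|1-g(1)|\le\tau^2/\sigma^2+W\tau^3\le\tau .$$

Hence $|a-1|\le3\tau$. It follows that

$$\|U_kv_k-G_k(x)\|\le(\tau+|a-1|)\|c_k\|\le4\tau Q .$$

The second equation in (11) now gives the claim. ∎

These matrices $P_s$ come from hidden layers with $D=2$. Indeed, for $C=1$, direct substitution shows that

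$$H_s=\hat U_s(I-\hat U_s'\hat U_s)^{-1/2}\quad\text{gives}\quad P_s=\hat U_s\hat U_s' . \tag{12}$$

The target $y$ corresponds to $Y=e_\star+e_0$ and $\lambda=\kappa^6$.

### 4.3 Proof that the equilibrium need not be unique

Write $\phi(p)=1/(1+p^2)$. Take $n=0$ and a single unit, with $u_1=\sigma e_0$, $u_2=0$, $c=(-4,0)'$ and weight $4/\sigma^3$. Write $x=x_0e_0$ and $p=\sigma x_0$. Equations (11) are smooth in $(a,p,\tau)$ for $a>0$, and at $\tau=0$ they become

$$a=a^{-2},\qquad p=4\phi(p-4a).$$

So $a=1$ and $(p-4)(p^2-4p+1)=0$. The three roots $p=4$ and $p=2\pm\sqrt3$ are simple. At each of them, the Jacobian of the system is therefore triangular and invertible.

By the implicit function theorem, there are three distinct solutions for every sufficiently large integer $\kappa$. This proves Theorem 2(a). ∎

### 4.4 Encoding a game in a circuit

A polymatrix game is a game in which the payoff of each player is a sum of payoffs from two-player games. Consider such a game with $n$ players, two actions per player, and total payoffs in $[0,1]$. It is PPAD-hard to find a mixed strategy profile in which every action played with positive probability is within $1/4$ of a best response. This was proved for every constant below $1/3$ in [4], strengthening [16].

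Describe the strategy of player $i$ by the difference $z_i\in[-1,1]$ of the probabilities of the two actions. The payoff advantage $\Delta_i(z)$ of the first action is an affine function with $|\Delta_i|\le1$ on the cube. So the absolute values of its coefficients, including the constant term, sum to at most $1$. The task is to find $\bar z\in[-1,1]^n$ such that, for all $i$,

$$\Delta_i(\bar z)>\tfrac14\ \Rightarrow\ \bar z_i=1,\qquad \Delta_i(\bar z)<-\tfrac14\ \Rightarrow\ \bar z_i=-1 . \tag{13}$$

It suffices to find any $z\in\mathbb R^n$ with

$$|z_i^{33}-\Delta_i(z)|\le\tfrac1{16}\qquad\text{for all }i . \tag{14}$$

To see this, put $\varrho=\max(1,\|z\|_\infty)$. Then (14) gives $\varrho^{33}\le2\varrho$, so $\varrho\le17/16$. Obtain $\bar z$ by replacing $z_i$ with its sign whenever $|z_i|\ge15/16$. This changes each $\Delta_i$ by at most $1/16$. If $\Delta_i(\bar z)>1/4$, then $z_i^{33}>1/8>(15/16)^{33}$, so $\bar z_i=1$. The other implication in (13) is symmetric.

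**Lemma 5.** *From the game one can construct, in polynomial time, a circuit $\Psi$ with rational data and size polynomial in $n$ that has the following property. If $x=(x_0,z)\in\mathbb R\times\mathbb R^n$ satisfies $\|x-\Psi(x)\|\le1/64$, then $z$ satisfies (14).*

*Proof.* Constants in $O(\cdot)$ depend only on $\delta$. Put $M=M_0n^2$, where $M_0$ is a large integer depending only on $\delta$. Let $m$ be an integer to be chosen in Step 3, and put

$$p=\sigma x_0,\qquad \zeta=p-(m+1),\qquad \varrho=\max(1,\|z\|_\infty).$$

There are three groups of units. The first two compute the two sides of (14) when $\zeta=0$, and the third forces $\zeta$ to be small. Each shift is specified by giving the resulting vector $\xi$.

*Step 1: affine functions.* Put

$$L_i(z)=z_i+\Delta_i(z),\qquad a_i=\tfrac12\nabla L_i,\qquad \chi_i=\tfrac\delta2L_i(z).$$

Then $\|a_i\|\le1$ and $|\chi_i|\le\delta\varrho$. For each $i$ and each sign, take a unit of weight $M/(\sigma\delta^2)$ with

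$$u_1=\sigma e_0\pm\delta a_i,\qquad u_2=\pm\delta e_i,\qquad \xi_1=\zeta\pm\chi_i,\qquad \xi_2=\pm\delta z_i-M .$$

At $\zeta=0$, the constant terms $\pm\sigma\delta a_i$ in (10) cancel in pairs. The $z$ component of the weighted sum of these responses is

$$\mathcal L(z)=-\frac M\delta\sum_{i,\pm}\frac{\pm\chi_i^2a_i+\chi_i\xi_2e_i}{1+\chi_i^2+\xi_2^2}.$$

Each fraction is bounded, so $\|\mathcal L(z)\|_\infty=O(nM)$ for all $z$. If $\varrho\le M$, then $|\xi_2+M|\le\varrho/3$, and therefore

$$\frac{M\chi_i^2}{1+\chi_i^2+\xi_2^2}=O(\varrho^2/M),\qquad \frac{-M\xi_2}{1+\chi_i^2+\xi_2^2}=1+O(\varrho/M).$$

Consequently

$$\|\mathcal L(z)-L(z)\|_\infty=O(n\varrho^2/M)\qquad\text{if }\varrho\le M . \tag{15}$$

Combining the two ranges of $\varrho$ gives

$$\|\mathcal L(z)\|_\infty=O\big(n\min(\varrho,M)\big)\qquad\text{for all }z . \tag{16}$$

*Step 2: powers.* Put $\alpha_k=k/M^2$ for $k=1,\dots,17$. These numbers are at most $\delta$ when $M_0$ is large. Partial fractions in the variable $t^2$ give

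$$\psi(t):=\frac{t^{33}}{\prod_{k=1}^{17}(1+\alpha_k^2t^2/2)}=\sum_{k=1}^{17}\frac{\mu_k\,t}{2+\alpha_k^2t^2},$$

where each $\mu_k$ is $M^{64}$ times a fixed nonzero rational number. For each $i$ and $k$, take a unit of weight $|\mu_k|/(\sigma\alpha_k^2)$ with

$$u_1=\sigma e_0,\qquad u_2=\alpha_ke_i,\qquad \xi_1=\zeta+\operatorname{sign}\mu_k,\qquad \xi_2=\alpha_kz_i .$$

By (10), at $\zeta=0$ the $z$ component of their weighted sum is exactly $-\sum_i\psi(z_i)e_i$.

*Step 3: control of $\zeta$.* Let $\Omega\ge1$ be the total weight of the units in Steps 1 and 2. It is polynomial in $n$ and does not depend on $m$. Choose $m=m_0\lceil\Omega\rceil^2$, where $m_0$ is a large integer constant. Put

$$V(p)=\sum_{k=0}^m\phi(p-k),\qquad V_0=V(m+1)=\sum_{k=1}^{m+1}\frac1{1+k^2}\in\left[\tfrac12,\tfrac65\right].$$

For $k=0,\dots,m$, take a unit of weight $(m+1)/(\sigma^3V_0)$ with $u_1=\sigma e_0$, $u_2=0$ and $\xi=(p-k,0)'$. The responses of these units have no $z$ component. This completes the circuit, whose size is polynomial in $n$.

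Suppose now that $\|x-\Psi(x)\|\le1/64$. The $e_0$ component of every response lies in $[0,1]$. Hence $p\ge-1$, and

$$\left|\frac{V(p)}{V_0}-\frac p{m+1}\right|\le\frac{\Omega+1}{m+1}<\frac14 . \tag{17}$$

On $[-1,0]$ one has $V\ge1/2$, so (17) fails there. On $[0,m]$ the two nearest terms give $V\ge3/2$, because $\phi(u)\ge1-u/2$ for $u\in[0,1]$. So (17) fails there too, and $p>m$.

On $[m,\infty)$, every term of $V$ decreases and $p/(m+1)$ increases. The left side of (17) vanishes at $p=m+1$. Keeping only the change in the last term of $V$ therefore gives

$$|\phi(1+\zeta)-\phi(1)|\le V_0\,\frac{\Omega+1}{m+1}.$$

Here $1+\zeta>0$, the function $\phi$ decreases on $[0,\infty)$, and its derivative at $1$ is nonzero. Hence $\zeta=O(\Omega/m)$.

Replacing $\zeta$ by $0$ thus changes the $z$ component of $\Psi(x)$ by $O(\Omega^2/m)$. This is at most $1/64$ when $m_0$ is large. Therefore

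$$|z_i+\psi(z_i)-\mathcal L_i(z)|\le\tfrac1{32}\qquad\text{for all }i . \tag{18}$$

*Step 4: exclusion of distant solutions.* The numbers $z_i$ and $\psi(z_i)$ have the same sign, so (16) and (18) give $\varrho=O(nM)$. Then $\alpha_k\varrho=O(n/M)$, and

$$\psi(z_i)=z_i^{33}\big(1+O(n^2/M^2)\big).$$

A second use of (16) and (18) gives $\varrho^{33}=O(n\varrho)$. In particular $\varrho^2=O(n)$ and $\varrho^{33}=O(n^2)$, and $\varrho\le M$ when $M_0$ is large. So (15) applies, and (18) yields

$$|z_i^{33}-\Delta_i(z)|\le\tfrac1{32}+O(n^2/M)+O(n^4/M^2).$$

The right side is at most $1/16$ when $M_0$ is large. ∎

### 4.5 Proof that the problem is PPAD-complete

*Membership.* Finding a point with small fixed-point residual is in PPAD for self-maps of a cube that are computable in polynomial time and have a Lipschitz constant of polynomial binary length [5]. By Lemma 1, $\Phi$ is such a map of $[-N,N]^N$.

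*Hardness.* Take the circuit of Lemma 5, and let the integer $Q$ be a polynomial bound on its size. Round its weights down to multiples of $1/\omega$, where $\omega=256Q$. This changes $\Psi$ by at most $1/256$ everywhere. Apply Lemma 4 with $\kappa=\lceil1024Q^2/\delta^2\rceil$.

Every $\hat x$ with $\|\hat x-T(\hat x)\|\le1/128$ now gives a point $x$ whose residual for the original circuit is at most $1/64$. By Lemma 5, it gives a solution of (13).

To balance the labels, put $N=4n^2$ and define a rational isometric embedding $E:\mathbb R^{n+2}\to\mathbb R^N$. It sends $e_\star$ and $e_0$ to $1/n$ times the indicators of two disjoint sets of $n^2$ patterns. It sends $e_1,\dots,e_n$ to the coordinate vectors of $n$ other patterns.

Let $Y$ be the indicator of the union of the two sets. Take $C=1$, $\lambda=\kappa^6/n^2$, and the hidden layer matrices $EH_s$, with $H_s$ as in (12). The relative losses are unchanged, and the rescaled map of this instance is $\tilde x\mapsto ET(E'\tilde x)$. The residual of $E'\tilde x$ for $T$ is at most the residual of $\tilde x$ for this map.

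It remains to make the hidden layers rational. Since $\|\hat U_s\|^2\le1-\delta/2$, the matrices (12) are bounded and can be approximated in polynomial time. The matrix $P=I-(I+HH')^{-1}$ is Lipschitz in $H$ on bounded sets. The denominator in (3) is at least $1$, so $T_P(\tilde x)$ is Lipschitz in $P$, with a constant polynomial in $\|\tilde x\|$ and $\|y\|$.

Rounding to inverse polynomial accuracy therefore changes $\ell$ by at most $\delta^2/4$. It also changes the rescaled map by at most $1/256$ on the ball of radius $\|y\|+1$. By Lemma 1, this ball contains all points with residual at most $1$.

Finally, set $\varepsilon=1/(256\sqrt\lambda)$. Every $\varepsilon$-equilibrium $F$ of the rounded instance gives a point $\hat x=\sqrt\lambda\,E'F$ with residual at most $1/128$. All parameters are polynomial in $n$, which proves Theorem 2(b). ∎

## 5 Discussion

### 5.1 Step condition

Damping cannot be omitted from Theorem 1, and the exponent $1/3$ is optimal for constant steps. Take $S=1$, $N\ge2$, $H_1=I$ and $C=1$. Then $P_1=I/2$ and $\ell=1/2$. The fixed point is parallel to $y$, and its norm satisfies $\rho(2+\rho^2)=\sqrt\Lambda$. By (3), the Jacobian of $T$ there has the eigenvalues

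$$-\frac{2\rho^2}{2+\rho^2}\quad\text{along }y,\qquad\qquad -\frac{\rho^2}2\quad\text{on }y^\perp .$$

For large $\Lambda$ both are below $-1$. The equilibrium then repels the undamped iteration, which cannot be a contraction in any norm.

For a general step, stability on $y^\perp$ requires $\eta\le4/(2+\rho^2)$, while the multiplier along $y$ exceeds $1-3\eta$. Since $\rho^2\sim\Lambda^{1/3}$, the step and the rate in Theorem 1(c) have the best possible order.

The proof of Theorem 1(c) treats each step separately. So any steps with $\eta_r\to0$ and $\sum_r\eta_r=\infty$ also give convergence. The choice $\eta_r=1/(r+1)$ needs no tuning: it penalizes correlation with the running average of the refitted ensemble outputs.

### 5.2 Loss condition

If the class contains half of the patterns, the constant prediction $1/2$ has squared error $\|Y\|^2/2$. In this case the hypothesis of Theorem 1 says that each base learner, with its regularization cost included, is at least as good as random guessing.

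For random hidden layers, the hypothesis follows from the sampling argument of Rahimi and Recht [14].

**Corollary 1.** *Let the columns of the matrices $H_s$ be independent copies of a random vector $h\in[-1,1]^N$. Suppose that some function $\alpha$ with $|\alpha|\le A$ satisfies $\|\mathbb E[\alpha(h)h]-Y\|\le\|Y\|/2$. Let $p\in(0,1)$, and assume that*

$$D\ge\frac{36A^2}{\|Y\|^2}\left[N\Big(1+\sqrt{2\log(S/p)}\Big)^2+\frac1C\right].$$

*Then, with probability at least $1-p$, one has $\ell<1/2$, so Theorem 1 applies for all $\lambda>0$ simultaneously.*

*Proof.* Give each column $h$ of $H_s$ the output weight $\alpha(h)/D$. The resulting vector $\beta$ satisfies $\|\beta\|^2/C\le A^2/(DC)\le\|Y\|^2/36$.

The vector $H_s\beta$ is the average of $D$ independent vectors of norm at most $A\sqrt N$. Its expected distance from its mean is at most $A\sqrt{N/D}$. By the bounded differences inequality, with probability at least $1-p/S$ that distance is at most

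$$A\sqrt{N/D}\,\Big(1+\sqrt{2\log(S/p)}\Big)\le\|Y\|/6 .$$

In that event, $\ell_s\le(1/2+1/6)^2+1/36<1/2$. A union bound over $s$ completes the proof. ∎

For fixed $A$, $C$, $p$ and class proportion, a width of order $\log S$ is therefore sufficient, whatever the values of $N$ and $\lambda$.

Randomness of the weights alone does not remove the instances of Theorem 2. Replacing $(H_s,C,\lambda)$ by $(cH_s,C/c^2,\lambda/c^2)$ leaves $\Phi$ and $\ell$ unchanged, so the entries of the $H_s$ may be assumed to lie in $(-1,1)$. If $K\ge SD$ and the input weights have a density, the stacked input weight matrix has full row rank almost surely. With the activation $\tanh$, one can then solve for patterns that produce the prescribed matrices $H_s$. These patterns depend on the weights, so this remains a worst-case statement.

### 5.3 Accuracy of the equilibrium

An equilibrium is optimal for each base learner with the ensemble output held fixed. It is not claimed to minimize a joint objective. It does, however, inherit the accuracy of the base learners. The second inequality of Lemma 2 gives, for every equilibrium and every $\lambda$,

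$$\min_{c\in\mathbb R}\|cF_*-Y\|^2\le\|Y\|^2\operatorname{avg}_s\ell_s .$$

A large $\lambda$ shrinks the ensemble output, but after one scalar rescaling its relative training error is at most the average relative loss of the initial ELMs. This is an analogue for NCELM of the guarantee that the ambiguity decomposition [6] gives for plain averaging.

## 6 Conclusions

The range in which NCELM can be trained for every diversity parameter has been determined in terms of the loss of its base learners. Up to relative loss $1/2$, the equilibrium is unique and can be computed in polynomial time, and the damped iteration reduces the error of the output by a factor $\varepsilon$ in $O\big((1+\Lambda^{1/3})\log(1/\varepsilon)\big)$ steps. Under any larger bound on the loss there can be several equilibria, and no polynomial-time training algorithm exists unless every problem in PPAD can be solved in polynomial time.

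The convergence proof for the outputs uses only the inequalities $0\preceq P_s\prec I$ and the bound on $\ell$. It therefore also covers real-valued targets, kernel base learners, and base learners of different widths.
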